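\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\norm}[1]{\|#1\|}

\title{On the Depth Required for Sub-linear Memorization\\ in ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many parameters a ReLU network of depth $L$ needs to memorize any $N$ points of a fixed dimension, with $C$ classes and with a ratio of at most $\Delta$ between norm and separation. The result holds for all $C\ge2$, $\Delta\ge N$ and $4\le L\le N^{1/2-\epsilon}$, and it exhibits a sharp threshold. For constant $L,C$ and $\Delta=N^a$, the answer is $\Theta(N/\log N)$ if $a<\lfloor L/2\rfloor$, is $\Theta(N\log\log N/\log N)$ if $a=\lfloor L/2\rfloor$, and is $\Theta(N)$ if $a>\lfloor L/2\rfloor$. For super-polynomial $\Delta\le 2^{N^{1-\epsilon}}$, sub-linear memorization becomes possible at depth $(2+o(1))\log\Delta/\log(N/\log\Delta)$. We also characterize when memorizing every separated set costs only a constant factor more than shattering a single set, which answers the bounded-depth form of a question of Vardi, Yehudai and Shamir.
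\end{abstract}

\section{Introduction}

A network $F$ \emph{memorizes} the samples $(\bx_1,y_1),\dots,(\bx_N,y_N)$ if $F(\bx_i)=y_i$ for all $i$. In a fixed dimension, one hidden layer and $O(N)$ parameters always suffice. Deep networks can do much better when the labels are discrete and the ratio $\Delta$ between the norm of the inputs and their minimal distance is not too large. Vardi, Yehudai and Shamir \cite{VYS} showed that $\tilde O(\sqrt N)$ parameters are then enough, and that depth $\tilde O(L)$ permits $\tilde O(N/L)$ parameters for every $L\le\sqrt N$.

These bounds are within logarithmic factors of the cost of shattering one well-chosen set, which at depth $L$ is $\Omega(N/(L\log N))$ \cite{BHLM}. The paper \cite{VYS} ends by asking whether the logarithmic factors are needed, and whether shattering and memorization are equally hard up to constants. The question matters most when the depth is bounded, because factors of $\log\Delta$ are hidden in both the depth and the size. A network with fewer than $\log\Delta$ layers is not covered at all. This leads us to ask:

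\begin{quote}
\emph{Given the separation of the data, at what depth does a sub-linear number of parameters become sufficient? At what depth does memorization become as cheap as shattering?}
\end{quote}

We answer both questions through matching lower and upper bounds.

\begin{theorem}[informal statement]\label{thm:informal}
Let $4\le L\le N^{1/2-\epsilon}$, $C\ge2$ and $\Delta\ge N$. The number of parameters that depth-$L$ ReLU networks need to memorize every $\Delta$-separated set of $N$ samples, of a constant dimension and with $C$ classes, is
\[
\Theta\left(\min\left\{N,\ \frac{N\log C}{L\log N}+\frac{N}{\log N}\log\left(1+\frac{L\,\Delta^{1/\lfloor L/2\rfloor}\log N}{N}\right)\right\}\right).
\]
\end{theorem}

The first summand pays for the labels, and the second for the positions of the inputs. For binary labels there are two main regimes. If $\Delta\ge N^{(1+\gamma)\lfloor L/2\rfloor}$ for a constant $\gamma>0$, then $\Omega(N)$ parameters are necessary, so $L$ layers are no better than two. If $\Delta\le (N/(L^2\log N))^{\lfloor L/2\rfloor}$, then the separation costs nothing, and the VC lower bound is attained up to a constant. For example, when $\Delta=N^{10.5}$, depth $21$ requires $\Theta(N)$ parameters, while depth $22$ requires $\Theta(N/\log N)$.

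This shows how far the bounded-depth theorem of \cite{VYS} can be improved. Written in terms of the actual depth $L$, its size bound is of order at least $N\log^2(NC\Delta)/(L\log N)$. For binary labels, the entire squared logarithm can be removed in the second regime. In the first regime, no bound of the form $o(N)$ is possible.

\subsection*{Related work}

\paragraph{Memorization -- upper bounds.}
Classical constructions such as \cite{Baum,YSJ} use at least linearly many parameters. Park et al.\ \cite{Park} obtained $O(N^{2/3}+\log\Delta)$ parameters for separated data. Their general sufficient condition includes a lower bound, in terms of $\Delta$, on the product of the first widths. This anticipates the role that the number of linear pieces plays here. The closest improvement of \cite{VYS} is by Yang and Yang \cite{YY}, who construct fully connected networks of width $\omega$ and depth $L$ with $\omega^2L^2\log\omega=O(N\log(C\Delta))$. This amounts to $O(N\log(C\Delta)/(L\log\omega))$ parameters. We count non-zero parameters, as in \cite{VYS}. For binary labels in the second regime above, our bound is smaller by a factor of order at least $\log\Delta$.

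\paragraph{Memorization -- lower bounds.}
Without separation, $\Omega(N)$ parameters are necessary \cite{Sontag}. Siegel \cite{Siegel} proved the same at every depth once $\Delta\ge e^{cN}$. Yang and Yang \cite{YY} give separation-dependent bounds which imply $\omega^2L^2=\Omega(\max\{N\log C/\log(NC),\min\{N,\log^2\Delta\}\})$. These match their construction when $\log\Delta$ and $\log C$ are both $\Theta(\log N)$. We use Siegel's hard instances, namely close pairs with opposite labels, and his comparison of sign changes with sign patterns. Our two estimates for these quantities are sharper. They give a linear lower bound already at $\Delta=N^{(1+\gamma)\lfloor L/2\rfloor}$, with a constant independent of $L$, and our construction shows that the exponent $\lfloor L/2\rfloor$ is optimal.

\paragraph{Techniques.}
Counting linear pieces is a standard tool for depth lower bounds \cite{Telgarsky,BHLM}. Our growth-function bound combines the component-counting method of \cite{Warren,KM} (see \cite[Ch.~7]{AB}) with the layer-by-layer argument of \cite{BMM,BHLM}. Our construction uses bit extraction \cite{BMM,BHLM}, and it stores one integer per bucket of samples as in \cite{VYS}. It also borrows two-level hashing \cite{FKS}, hashing with displacements \cite{TY,Pagh}, and Lupanov's idea of sharing one table among many small subproblems \cite{Lupanov}. The covering argument in Lemma~\ref{lem:collision} is in the spirit of the proof of Besicovitch's projection theorem \cite{Besicovitch}.

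\section{Preliminaries}

\subsubsection*{Notations}
Logarithms are in base $2$, and $[n]=\{1,\dots,n\}$. For a random variable $Y$ we write $\norm{Y}_q=(\E|Y|^q)^{1/q}$. An \emph{interval} of a finite ordered set is a non-empty set of consecutive elements.

\subsubsection*{Neural Networks}
Let $\sigma(z)=\max\{0,z\}$. A network of depth $L$ is a function $A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1$ from $\reals^d$ to $\reals$, where the $A_i$ are affine maps with real coefficients. It has $L-1$ hidden layers. Its \emph{number of parameters} is the number of non-zero weights and biases.

\subsubsection*{Input Data Samples}
A dataset $(\bx_1,y_1),\dots,(\bx_N,y_N)\in\reals^d\times[C]$ is \emph{$\Delta$-separated} if there are $r,\delta>0$ with $r/\delta\le\Delta$ such that $\norm{\bx_i}\le r$ for all $i$ and $\norm{\bx_i-\bx_j}\ge\delta$ for all $i\ne j$. Throughout, $N,C\ge2$.

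Let $W^*=W^*_d(N,C,\Delta,L)$ be the least $W$ such that every such dataset is memorized by a network of depth at most $L$ with at most $W$ parameters. The architecture may depend on the dataset. Projecting onto a generic line and interpolating gives $W^*=O(dN)$ for all $L\ge2$. In lower bounds we assume $\Delta\ge N$, so that the data can be placed on a line. We set
\begin{equation}\label{eq:psi}
k=\left\lfloor \frac L2\right\rfloor,\qquad T=\frac N{\log N},\qquad Q=k\Delta^{1/k},\qquad
\Psi=\min\left\{N,\ \frac{T\log C}{k}+T\log\left(1+\frac QT\right)\right\}.
\end{equation}
Up to constant factors, $\Psi$ is the expression in Theorem~\ref{thm:informal}.

\section{Memorization Using $2k$ Layers}\label{sec:upper}

We begin with the construction. It has a free parameter $w$, which is roughly the width of every second layer.

\begin{theorem}\label{thm:upper}
Fix $d\ge1$ and $\epsilon>0$, and let $N$ be sufficiently large. For all integers $k\ge2$ and $w\ge N^\epsilon$, every $\Delta$-separated set of $N$ samples in $\reals^d\times[C]$ is memorized by a network of depth at most $2k$ with
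\[
O\left(kw+\frac{N\log(C+\Delta/w^k)}{k\log N}\right)
\]
parameters. The implied constant depends only on $d$ and $\epsilon$.
\end{theorem}

Thus the separation has no effect as long as $\Delta\le w^k$. Beyond this point the network pays only for the $\log(\Delta/w^k)$ bits per sample that it is too shallow to read from its input.

\begin{remark}[Dependence on $d$]
By \cite[Lemma A.2]{VYS}, one neuron maps any $\Delta$-separated set to an $O(\Delta N^2\sqrt d)$-separated subset of $\reals$. Hence Theorem~\ref{thm:upper} holds with a constant independent of $d$ if we allow one more layer and $d+1$ more parameters, and replace $\Delta$ by $\Delta N^2\sqrt d$.
\end{remark}

\subsection{Proof Intuition}
The lower bound in Section~\ref{sec:lower} will show that near the threshold, all the layers are needed just to tell close inputs apart. We therefore cannot first identify the input and then decode its label. The two tasks must share the same layers. The proof, given in Appendix~\ref{app:upper}, has four stages.

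\textbf{Stage I:} We hash each input to $h(\bx)=\langle\ba,\bx\rangle\bmod1$, for a random $\ba$ of magnitude about $w^{k-1}$. This takes $2k-2$ layers. A set of samples is assigned a \emph{cost}, which counts the bits of its labels and the extra bits needed to separate hash values that share a cell of length $1/w$. The typical cost is $O(\log(C+\Delta/w^k))$ per sample. Hashing may create very close pairs, but mostly inside crowded cells, where many samples share the expense.

\textbf{Stage II:} We cut the data into buckets by a linear projection, and each bucket into at most $k$ groups by a second hash function. Every group has cost at most $\frac12\log w$.

\textbf{Stage III:} Each group receives an integer \emph{tag}. The first two layers find the bucket of the input, and load one integer that encodes the tags and boundaries of its groups. This integer is unpacked while the hash values are being computed. A single layer then selects the correct tag.

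\textbf{Stage IV:} The last two layers evaluate a step function $g$ with $O(w)$ pieces, common to all groups. For a suitable random $g$, every group has a shift $\tau$ such that $g(h(\bx_i)+\tau/w)=y_i$ throughout the group. This shift is its tag.

\section{On the Optimal Number of Parameters at a Given Depth}\label{sec:lower}

We now show that the construction is optimal.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that $\max\{W^*,L\}\ge c\Psi$ for all $d\ge1$, $L\ge2$ and $\Delta\ge N$.
\end{theorem}

All hard datasets lie on a coordinate axis, so we may take $d=1$. For $W\ge L\ge2$, let $\mathcal F_{W,L}$ be the class of functions on $\reals$ computed with depth at most $L$ and at most $W$ parameters. The following two estimates are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:pieces}
Every $F\in\mathcal F_{W,L}$ has at most $(1+3W/k)^k$ linear pieces.
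\end{lemma}

\begin{lemma}\label{lem:growth}
For any $m$ pairs $(x_i,t_i)\in\reals^2$, the number $\Pi$ of vectors $(\mathbf 1[F(x_i)>t_i])_{i\in[m]}$ with $F\in\mathcal F_{W,L}$ satisfies
\[
\log\Pi\le 2W\log m+c_0WL\log W,
\]
where $c_0$ is an absolute constant.
\end{lemma}

The usual estimate for large $m$ is $\log\Pi=O(WL\log m)$ \cite{BHLM}. We will take $m\approx\Delta$, and with that estimate our argument could not yield more than $W=\Omega(N/L)$. The point of Lemma~\ref{lem:growth} is that the coefficient of $\log m$ does not involve the depth.

Let $D=\lfloor\Delta\rfloor$, $n=\lfloor N/2\rfloor$, and $s_j=2j-2-D$ for $j\in[D]$. The \emph{random pairs dataset} is obtained by drawing a uniform $n$-element set $J\subseteq[D]$, and taking the samples $(s_j,1)$ and $(s_j+1,2)$ for $j\in J$. If $N$ is odd we add $(D,1)$. This dataset is $\Delta$-separated. We say that $F$ \emph{resolves} the pair $j$ if $F(s_j)\le3/2<F(s_j+1)$.

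\begin{lemma}\label{lem:pairs}
There is an absolute constant $c_1\ge1$ such that, for $q\in[n]$, the probability that some $F\in\mathcal F_{W,L}$ resolves at least $q$ pairs in $J$ is at most
\[
\binom nq\left(\frac{8W}{Q}\right)^{kq}2^{c_1Wk\log(QW)}.
\]
\end{lemma}

\begin{proof}
Let $S(F)\subseteq[D]$ be the set of all pairs that $F$ resolves. For each $j\in S(F)$, some component of $\{F>3/2\}$ has its left endpoint in $[s_j,s_j+1)$. There are no more components than linear pieces, so $|S(F)|\le(4W/k)^k$ by Lemma~\ref{lem:pieces}. Since $D\ge\Delta/2$, we get $|S(F)|/D\le(8W/Q)^k$.

A fixed set $S$ contains at least $q$ elements of $J$ with probability at most $\binom nq(|S|/D)^q$. By Lemma~\ref{lem:growth} with $m=2D$, together with $\log D\le k\log Q$ and $L\le3k$, there are at most $2^{c_1Wk\log(QW)}$ different sets $S(F)$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
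Let $W=\max\{W^*,L\}$. Since $\Psi\le N$, we may assume $W\le N/(6c_1)$.

First, $\mathcal F_{W,L}$ realizes all $C^N$ labelings of the points $1,\dots,N$. Apply Lemma~\ref{lem:growth} to the pairs $(i,y-\frac12)$ with $i\in[N]$ and $y\in[C]$. It gives $N\log C\le2W\log(NC)+c_0WL\log W$. As $2W\le N/3$, we conclude that $W=\Omega(T\log C/k)$.

Second, the probability in Lemma~\ref{lem:pairs} equals $1$ for $q=n\ge N/3$. If $Q>8W$, this implies
\[
\frac N3\log\frac Q{8W}\le c_1W\log\frac Q{8W}+c_1W\log(8W^2)\le\frac N6\log\frac Q{8W}+2c_1W\log N .
\]
With $z=W/T$ we obtain $Q\le8W\cdot2^{12c_1z}$, which also holds when $Q\le8W$. Therefore
\[
1+Q/T\le(1+8z)2^{12c_1z}\le2^{12(c_1+1)z},
\]
that is, $W=\Omega(T\log(1+Q/T))$. The two bounds together give $W=\Omega(\Psi)$.
\end{proof}

We can now prove the formal version of Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $\epsilon\in(0,1/2)$. For sufficiently large $N$, and all $C\ge2$, $\Delta\ge N$ and $4\le L\le N^{1/2-\epsilon}$, we have $W^*=\Theta(\Psi)$. The implied constants depend only on $d$ and $\epsilon$.
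\end{theorem}

\begin{proof}
We have $c\Psi\ge cT/k>L$ for large $N$, so Theorem~\ref{thm:lower} gives $W^*\ge c\Psi$.

For the upper bound, apply Theorem~\ref{thm:upper} with $w=\lceil\max\{N^\epsilon,\min\{Q,T\}/k\}\rceil$. Since $k^2\le N^{1-2\epsilon}$, we have $kw=O(T/k+\min\{Q,T\})$. Also $\Delta/w^k=(Q/(kw))^k\le\max\{1,Q/T\}^k$. Hence
\[
W^*=O\left(\frac{T\log C}k+T\min\{1,Q/T\}+T\log\max\{1,Q/T\}\right).
\]
It remains to use $\min\{1,t\}+\log\max\{1,t\}\le2\log(1+t)$ for $t>0$, and the bound $W^*=O(N)$.
\end{proof}

\section{The Critical Depth}\label{sec:critical}

In this section $d$ and $C$ are constants, $\Delta\ge N$, and $N\to\infty$. For $L\in\{2,3\}$ we have $W^*=\Theta(N)$, by Lemma~\ref{lem:pieces} applied to alternating labels on a line. From depth $4$ on, substitution in Theorem~\ref{thm:main} gives both the threshold and the behavior around it.

\begin{corollary}[Constant depth]
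Fix $L\ge4$, and write $\Delta=\lambda\cdot(N/\log N)^{\lfloor L/2\rfloor}$. Then
\[
W^*=\Theta\left(N\min\left\{1,\frac{\log(2+\lambda)}{\log N}\right\}\right).
\]
In particular, $W^*=o(N)$ if and only if $\Delta\le N^{\lfloor L/2\rfloor+o(1)}$.
\end{corollary}

For $4\le L\le N^{1/2-\epsilon}$, shattering the easiest set of $N$ points takes $\Theta(N/(L\log N))$ parameters. The lower bound follows from the VC bound of \cite{BHLM}, and the upper bound from Theorem~\ref{thm:main} with $\Delta=N$. Since $\log(1+Q/T)=O(1/k)$ exactly when $Q=O(T/k)$, we obtain the following comparison.

\begin{corollary}[Memorization versus shattering]
Let $4\le L\le N^{1/2-\epsilon}$. At depth $L$, memorizing all $\Delta$-separated sets of size $N$ costs at most a constant factor more than shattering one set of size $N$ if and only if
\[
\Delta^{1/\lfloor L/2\rfloor}=O\left(\frac N{L^2\log N}\right).
\]
\end{corollary}

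Theorems~\ref{thm:upper} and~\ref{thm:lower} also locate the critical depth when it grows with $N$, even far beyond $\sqrt N$.

\begin{corollary}[Growing depth]
Fix $\epsilon,\gamma\in(0,1)$. Suppose that $\log\Delta/\log N\to\infty$ and $\log\Delta\le N^{1-\epsilon}$, and let
\[
L^*=\frac{2\log\Delta}{\log(N/\log\Delta)}.
\]
If $2\le L\le(1-\gamma)L^*$, then $W^*=\Theta(N)$. If $L\ge(1+\gamma)L^*$, then $W^*=O(N/\log\Delta+N^{1-\epsilon\gamma/3})$.
\end{corollary}

\begin{proof}
Put $U=N/\log\Delta\in[N^\epsilon,N]$ and $k^*=L^*/2$. Then $U^{k^*}=\Delta$, $k^*U=N/\log U$, and $k^*\to\infty$.

Since $W^*$ is non-increasing in $L$, for the first claim it suffices to take $L=2k+1$ with $k=\lfloor(1-\gamma)k^*\rfloor$. For large $N$ we have $Q\ge kU^{1+\gamma}\ge N^{1+\epsilon\gamma/2}$, so $\Psi=\Omega(N)$. As $L=o(N)$, Theorem~\ref{thm:lower} gives $W^*=\Omega(N)$.

For the second claim, use Theorem~\ref{thm:upper} with $k=\lceil(1+\gamma/2)k^*\rceil$ and $w=\lceil U^{1/(1+\gamma/2)}\rceil\ge N^{\epsilon/2}$. For large $N$ we have $2k\le L$. Moreover $w^k\ge\Delta$, $k\log N\ge\log\Delta$, and $kw=O(k^*U^{1-\gamma/3})=O(N^{1-\epsilon\gamma/3})$.
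\end{proof}

Finally, the lower bound does not rely on exact interpolation. When the depth is too small, a sub-linear network can barely beat a constant prediction on the training set.

\begin{corollary}[Approximate memorization]
For every $\gamma>0$ and $\eta\in(0,1/2)$ there is $\beta>0$ with the following property. Let $N$ be even, $2\le L=o(N)$, and $\Delta\ge N^{(1+\gamma)\lfloor L/2\rfloor}$. With probability $1-o(1)$ over the random pairs dataset, every network of depth at most $L$ with at most $\beta N$ parameters, thresholded at $3/2$, misclassifies at least $(1/2-\eta)N$ samples.
\end{corollary}

\begin{proof}
A network with fewer errors resolves at least $q=\lceil\eta N\rceil$ pairs. Let $W=\lfloor\beta N\rfloor$ with $\beta\le1/8$. Since $Q\ge N^{1+\gamma}$, we have $\log(Q/(8W))\ge\frac\gamma{1+\gamma}\log Q$ and $\log(QW)\le2\log Q$. The logarithm of the bound in Lemma~\ref{lem:pairs} is therefore at most $N-(\frac{\eta\gamma}{1+\gamma}-2c_1\beta)Nk\log Q$. For small $\beta$ this tends to $-\infty$.
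\end{proof}

\section{Conclusions}

We determined the cost of memorization as a joint function of the sample size, the number of classes, the separation and the depth. At constant depth, each additional pair of layers lets a sub-linear network handle inputs that are roughly $N$ times closer. Once the network is deep enough, the cost no longer depends on the separation.

Three questions are left open. Our constant-factor characterization does not cover depths above $N^{1/2-\epsilon}$. Its constants depend on $d$, and the exact threshold at constant depth may change when $d$ grows with $N$. Finally, the lower bound allows arbitrary real weights, and we have not bounded the bit complexity of the construction. It would be interesting to add precision to the trade-off.

\appendix

\section{Proof from Sec.~\ref{sec:upper}}\label{app:upper}

We treat the four stages in turn and then combine them. Two auxiliary lemmas are proved in Section~\ref{app:aux}. Constants may depend on $d$ and $\epsilon$, and $N$ is large in terms of them. If $kw\ge N$, the theorem follows from the $O(N)$ bound at depth $2$. We therefore assume $k,w\le N$.

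Replace each input $\bx$ by $(\bx+r\mathbf 1)/(3rd)$, an affine map that can be absorbed into the first layer. Let $X$ be the resulting set. Its points have non-negative coordinates with sum less than $1$. Distinct points are at $\ell_\infty$-distance at least $1/\Delta'$, where $\Delta'=3d^{3/2}\Delta$. Define
\[
A=w^{k-1},\qquad \Lambda=\max\{1,\Delta'/w^k\},\qquad \rho=\frac1{w\Lambda}=\min\left\{\frac1w,\frac A{\Delta'}\right\}.
\]
Since $\log(C\Lambda)=O(\log(C+\Delta/w^k))$, our goal is a network of size
\begin{equation}\label{eq:goal}
O\left(kw+\frac{N\log(C\Lambda)}{k\log N}\right).
\end{equation}

\subsection{Stage I: Hashing onto the circle}

For $\ba\in[0,A]^d$ let $h_\ba(\bx)=\langle\ba,\bx\rangle\bmod1\in[0,1)$. Let $t_\ba(\bx,\bx')$ be the distance from $\langle\ba,\bx-\bx'\rangle$ to the nearest integer, which is the distance between the two hash values on the circle. The first lemma says that a point is unlikely to have a very close neighbor unless it has many moderately close ones.

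\begin{lemma}\label{lem:collision}
Let $\bx\in G\subseteq X$, $M\ge1$ and $\eta>0$, and let $\ba$ be uniform in $[0,A]^d$. The probability that both of the following hold is at most $8dM\eta$:
\begin{enumerate}
\item[(i)] $t_\ba(\bx,\bx')\le\eta\rho$ for some $\bx'\in G\setminus\{\bx\}$;
\item[(ii)] $t_\ba(\bx,\bx')<\rho$ for at most $M$ points $\bx'\in G\setminus\{\bx\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\eta\le1/4$. For $e\in[d]$, let $G_e$ consist of the points $\bx'\in G$ with $|x'_e-x_e|\ge1/\Delta'$. These sets cover $G\setminus\{\bx\}$. It therefore suffices to bound by $8M\eta$ the probability that (ii) holds and (i) holds with $\bx'\in G_e$. Condition on all coordinates of $\ba$ except $a_e$, and let $E\subseteq[0,A]$ be the set of values of $a_e$ satisfying (ii).

Fix $\bx'\in G_e$ and let $s=|x'_e-x_e|$. The set $\{a_e\in\reals:t_\ba(\bx,\bx')\le\eta\rho\}$ is a union of intervals of radius $\eta\rho/s$, whose centers are $1/s$ apart. For such an interval $I$, let $\hat I\supseteq I$ be the concentric interval of radius $\rho/(4s)\le A/4$. The enlarged intervals belonging to the same $\bx'$ are disjoint. Let $\mathcal I$ be the finite family of all the intervals $I$, over all $\bx'\in G_e$, that meet $E$. Their enlargements lie in $[-A/2,3A/2]$.

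We claim that no point lies in more than $M$ of these enlargements. Suppose that $\hat I_1,\dots,\hat I_q$ have a common point. They belong to distinct points $\bx'_1,\dots,\bx'_q$. Let $r_i=\rho/(4s_i)$ be their radii, with $r_1$ the smallest, and take $a_e\in I_1\cap E$. Its distance from the center of $\hat I_i$ is at most $2r_1+r_i<\rho/s_i$. Thus $t_\ba(\bx,\bx'_i)<\rho$ for every $i$, and (ii) gives $q\le M$.

It follows that $\sum_{I\in\mathcal I}|I|=4\eta\sum_{I\in\mathcal I}|\hat I|\le8\eta AM$. The intervals in $\mathcal I$ cover the event in question, so dividing by $A$ completes the proof.
\end{proof}

Apply the lemma with $G=X$, $M=N$ and $\eta=1/(16dN^2)$, and take a union bound over $\bx$. This yields a hash function $h'=h_{\ba'}$, fixed from now on, such that
\begin{equation}\label{eq:fine}
|Rh'(\bx)-Rh'(\bx')|\ge2\quad\text{for all distinct }\bx,\bx'\in X,\qquad\text{where }R=\lceil32dN^2w\Lambda\rceil .
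\end{equation}

Now let $h=h_\ba$ for a fresh uniform $\ba$. It is almost surely injective on $X$. Call $[j/w,(j+1)/w)$ the $j$-th \emph{cell}. For $G\subseteq X$, let $\ell_j(G)$ be the least integer $\ell\ge0$ such that, when cell $j$ is cut into $2^\ell$ equal half-open parts, no two points of $G$ are hashed into the same part. The \emph{cost} of $G$ is
\[
H(G)=|G|\log C+2\sum_{j=0}^{w-1}\ell_j(G).
\]

\begin{lemma}\label{lem:cost}
There is $c_2=c_2(d)$ such that $\norm{H(G)}_4\le c_2|G|\log(C\Lambda)$ for every fixed $G\subseteq X$.
\end{lemma}

\begin{proof}
Let $Y_\ell\le|G|$ be the number of cells with $\ell_j(G)>\ell$, so that $\sum_j\ell_j(G)=\sum_{\ell\ge0}Y_\ell$. Consider $\ell=\lceil\log\Lambda\rceil+i$ with $i\ge0$, and put $\eta=2^{-i}$ and $M=2^{i/2}$. Since $2^{-\ell}/w\le\eta\rho$, every cell counted by $Y_\ell$ contains the hash value of a point $\bx\in G$ satisfying (i).

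The expected number of points satisfying both (i) and (ii) is at most $8d|G|2^{-i/2}$. If $\bx$ violates (ii), then its cell and the two cyclically adjacent cells together receive more than $M$ points, because $\rho\le1/w$. There are at most $3|G|/M$ such cells. Hence $\E Y_\ell\le11d|G|2^{-i/2}$.

Using $Y_\ell^4\le|G|^3Y_\ell$, we get $\norm{Y_\ell}_4\le(11d)^{1/4}|G|2^{-i/8}$. The triangle inequality now gives $\norm{\sum_\ell Y_\ell}_4\le|G|(\lceil\log\Lambda\rceil+O(1))$. The lemma follows, as $\log C\ge1$.
\end{proof}

\subsection{Stage II: Forming buckets and groups}

Fix $\bu\in\reals^d$ such that $\langle\bu,\cdot\rangle$ is injective on $X$. An \emph{$m$-partition} has two levels. First, $X$ is ordered by $\langle\bu,\cdot\rangle$ and partitioned into intervals called \emph{buckets}. Then each bucket is ordered by $h'$ and partitioned into at most $m$ intervals called \emph{groups}. Call a set \emph{cheap} if its cost is at most $\frac12\log w$.

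\begin{lemma}\label{lem:partition}
Suppose $C\le\sqrt w$, and let $m\ge1$ be an integer. There are $\ba\in[0,A]^d$ and an $m$-partition with $O\big(1+\frac{N\log(C\Lambda)}{m\log w}\big)$ buckets, all of whose groups are cheap.
\end{lemma}

\begin{proof}
Let $\kappa=\log w/(2c_2\log(C\Lambda))$. Singletons are always cheap. By Lemma~\ref{lem:cost} and Markov's inequality, a fixed set $G$ fails to be cheap with probability at most $(|G|/\kappa)^4$. Note that neither of the two orders depends on $\ba$.

For an interval $S$ of $X$ in the first order, let $\nu(S)$ be the least number of cheap intervals that partition $S$ in the order of $h'$. Lemma~\ref{lem:halving} with $q=2$ gives $\norm{\nu(S)-1}_2\le8|S|/\kappa$, and so
\[
\Pr[\nu(S)>m]=\Pr[\nu(S)-1\ge m]\le\left(\frac{8|S|}{\kappa m}\right)^2 .
\]
Apply Lemma~\ref{lem:halving} again, now to $X$ with $q=1$, declaring $S$ bad if $\nu(S)>m$. The expected least number of buckets is at most $1+64N/(\kappa m)$. Some $\ba$ achieves this bound.
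\end{proof}

\subsection{Stage III: Retrieving the tag}

Let $K=\max\{R,C\}$ and $v=\lfloor\sqrt w\rfloor$. Let $f$ be the least power of two with $v^f>K$. Let $m$ be the largest power of two with $2mf\le k-3$, or $m=1$ if there is none. In both cases $4mf>k-3$, and thus
\begin{equation}\label{eq:mf}
\frac k{6f}\le m\le k,\qquad f=O\left(1+\frac{\log(C\Lambda)}{\log N}\right).
\end{equation}

\begin{lemma}\label{lem:tag}
Let $\ba\in[0,A]^d$. Consider an $m$-partition with $B$ buckets, in which each group has a tag in $\{0,\dots,K\}$. There are $2k-2$ hidden layers with $O(B+kw)$ parameters, the last of which has at most $2m+1$ neurons, such that on $X$ both $h_\ba(\bx)$ and the tag of the group of $\bx$ are fixed linear combinations of these neurons.
\end{lemma}

\begin{proof}
Call layers $2s-1$ and $2s$ the $s$-th \emph{block}. Only finitely many inputs matter. Hence, by Lemma~\ref{lem:pl}, one block can apply a non-negative piecewise affine function with $n$ pieces to a neuron, or to an affine function of the input, using $O(n)$ parameters. The result is already an affine function of $O(n)$ neurons in the first layer of the block. A non-negative value can be copied to the next layer with one parameter. The first two branches below run in parallel.

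\emph{Hash values.} We have $\langle\ba,\bx\rangle\in[0,w^{k-1})$. For $s=1,\dots,k-1$, block $s$ reduces the current value modulo $w^{k-1-s}$. This function has $w$ pieces on the relevant range. We do the same for $\ba'$. With $O(kw)$ parameters, both $h_\ba(\bx)$ and $h'(\bx)$ become affine functions of $O(w)$ neurons in layer $2k-3$. Only $h_\ba(\bx)$ is stored in layer $2k-2$.

\emph{Stored data.} If $m=1$, the tag is a step function of $\langle\bu,\bx\rangle$ with $B$ pieces. We compute it in block $1$ and copy it forward, which proves the lemma. Assume from now on that $m\ge2$, so that $2mf\le k-3$.

For a bucket with groups $G_1,\dots,G_{m'}$, in increasing order of $h'$, let $\tau_s$ be the tag of $G_s$ and let $\alpha_s=\lfloor R\min_{G_s}h'\rfloor$. For $m'<s\le m$ put $(\alpha_s,\tau_s)=(\alpha_{m'},\tau_{m'})$. Each of these $2m$ integers fits into $f$ digits in base $v$. Their concatenation is the \emph{word} of the bucket. Block $1$ computes the word of the bucket of $\bx$ as a step function of $\langle\bu,\bx\rangle$, using $O(B)$ parameters.

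An integer $z$ with $2q$ digits can be split into its two halves with $q$ blocks and $O(qv)$ parameters. To do so, keep a copy of $z$ and reduce successively modulo $v^{2q-1},\dots,v^q$. Both $z\bmod v^q$ and $(z-(z\bmod v^q))/v^q$ are then affine functions of the first layer of the last block, and are stored in its second layer.

We split the word, then its two halves in parallel, and so on for $\log(2m)$ rounds. Round $i$ takes $2mf/2^i$ blocks and $O(mfv)$ parameters. In total we use fewer than $2mf\le k-3$ blocks and $O(kv\log(2m))$ parameters. The latter is $O(kw)$, since $\log(2m)\le\log(2N)\le\sqrt w$. Before the first round we copy the word for as many blocks as needed to make the last round end in layer $2k-4$. We then copy all $\alpha_s$ and $\tau_s$ to layer $2k-3$.

\emph{Selection.} Let $\tau_0=0$ and $\xi_s=Rh'(\bx)-\alpha_s+1$. Layer $2k-2$ contains the $2m$ neurons appearing in the sum
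\[
\sum_{s=1}^m\big(\sigma(K\xi_s-\tau_{s-1})-\sigma(K\xi_s-\tau_s)\big).
\]
Each has $O(w)$ incoming weights, for a total of $O(kw)$. Suppose that $\bx\in G_j$. For $s\le j$ we have $\xi_s\ge1$, so the $s$-th term equals $\tau_s-\tau_{s-1}$. For $j<s\le m'$ we have $\xi_s<0$ by \eqref{eq:fine}, so the term vanishes. For $s>m'$ it vanishes because $\tau_s=\tau_{s-1}$. The sum is therefore $\tau_j$.
\end{proof}

\subsection{Stage IV: One table for all groups}

\begin{lemma}\label{lem:table}
Fix $h=h_\ba$ and a partition of $X$ into cheap groups. There is a step function $g:[0,2)\to[C]$ with at most $6w$ pieces such that every group $G$ has a shift $\tau\in\{0,\dots,w-1\}$ with $g(h(\bx_i)+\tau/w)=y_i$ for all $\bx_i\in G$.
\end{lemma}

\begin{proof}
Independently for each of the $2w$ cells in $[0,2)$, draw an integer level $\ell\ge0$ with $\Pr[\ell\ge t]=4^{-t}$ for $t=0,1,\dots$. Cut the cell into $2^\ell$ equal half-open parts, and give each part an independent uniform value in $[C]$. This defines $g$. Since $\E2^\ell=3/2$, there are at most $6w$ parts with probability at least $1/2$.

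Fix $G$ and $\tau$. Suppose that for each cell $j$ occupied by $h(G)$, the level of cell $j+\tau$ is at least $\ell_j(G)$. Then the shifted hash values lie in distinct parts, and their values under $g$ are independent and uniform. Hence $\tau$ works for $G$ with probability at least
\[
C^{-|G|}\prod_j4^{-\ell_j(G)}=2^{-H(G)}\ge w^{-1/2}.
\]

Two shifts involve a common cell only if their difference is a difference of two occupied indices. There are at most $|G|^2\le\log^2w$ such differences, including zero. We can thus choose greedily at least $w/\log^2w$ shifts that involve pairwise disjoint sets of cells. These shifts succeed independently, so all of them fail with probability at most $\exp(-\sqrt w/\log^2w)$. As $w\ge N^\epsilon$, this is less than $1/(2N)$. A union bound over the at most $N$ groups completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $m$ and $f$ be as in Stage III.

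Suppose first that $C\Lambda\le\sqrt w$. By \eqref{eq:mf}, $f=O(1)$ and $m=\Omega(k)$. Lemma~\ref{lem:partition} gives $\ba$ and an $m$-partition with cheap groups and $B=O(1+N\log(C\Lambda)/(k\log N))$ buckets. Take $g$ from Lemma~\ref{lem:table}, and use the shifts as tags, which is allowed because $w\le K$. By Lemma~\ref{lem:tag}, $h_\ba(\bx)+\tau/w$ is a linear combination of $O(m)$ neurons in layer $2k-2$. By Lemma~\ref{lem:pl}, one more hidden layer and the output layer apply $g$ to this value, using $O(mw)=O(kw)$ parameters. The resulting network memorizes the data. It has depth $2k$ and $O(B+kw)$ parameters, which is \eqref{eq:goal}.

Now suppose that $C\Lambda>\sqrt w$. Then $\log(C\Lambda)\ge\frac\epsilon2\log N$, so $f=O(\log(C\Lambda)/\log N)$. Take $B=\lceil N/m\rceil$ buckets of at most $m$ consecutive points. Let each group be a single point, tagged by its label. Lemma~\ref{lem:tag}, with any $\ba$, followed by a linear output gives a memorizing network of depth $2k-1$. By \eqref{eq:mf}, $B\le1+6Nf/k$, so its size is again \eqref{eq:goal}. \qed

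\subsection{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:pl}
Let $\phi$ be affine on each of $n$ disjoint real intervals, with no continuity assumption, and let $Z$ be a finite subset of their union. Then $\phi$ agrees on $Z$ with a function of the form $b_0+\sum_{i=1}^{2n}b_i\sigma(z-z_i)$.
\end{lemma}

\begin{proof}
Take as knots the smallest and the largest point of $Z$ in each interval that meets $Z$. Interpolate $\phi$ linearly between consecutive knots, and extend by constants. The resulting function has the required form and agrees with $\phi$ on $Z$.
\end{proof}

\begin{lemma}\label{lem:halving}
Let $q\ge1$ and $\kappa>0$. Suppose that each interval $I$ of $[n]$ is \emph{bad} with probability at most $(|I|/\kappa)^{2q}$, with arbitrary dependence between intervals, and that singletons are never bad. Let $\nu$ be the least size of a partition of $[n]$ into intervals that are not bad. Then $\norm{\nu-1}_q\le8n/\kappa$.
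\end{lemma}

\begin{proof}
For $0\le i\le\lceil\log n\rceil$, the dyadic intervals of level $i$ are the non-empty sets $\{j2^i+1,\dots,(j+1)2^i\}\cap[n]$. There are $\lceil n/2^i\rceil\le2n/2^i$ of them. Start from $[n]$, and repeatedly replace a bad dyadic interval by its at most two children. This shows that $\nu-1$ is at most the number of bad dyadic intervals, summed over the levels. By the triangle inequality,
\[
\norm{\nu-1}_q\le\sum_i\frac{2n}{2^i}\min\left\{1,\frac{4^i}{\kappa^2}\right\}=\frac{2n}\kappa\sum_i\min\left\{\frac\kappa{2^i},\frac{2^i}\kappa\right\}\le\frac{8n}\kappa .\qedhere
\]
\end{proof}

\section{Proofs from Sec.~\ref{sec:lower}}\label{app:lower}

An \emph{architecture} is a layered graph with one input and one output, in which every neuron lies on a path from the input to the output. It has a free weight on each edge and a free bias at each non-input neuron.

Every $F\in\mathcal F_{W,L}$ is computed by an architecture of depth at most $L$ with at most $W$ edges. Indeed, neurons that cannot be reached from the input are constant and can be absorbed into biases. Neurons that do not lead to the output can be deleted. A constant $F$ is computed by a single edge of weight zero. Such an architecture has at most $W$ non-input neurons, and hence $p\le2W$ free parameters. It is determined by its list of edges, so there are at most $(W+1)^{2W}$ of them.

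\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
For $j\in[k]$, let $E_j$ be the number of edges between layers $2j-1$ and $2j$, with $E_j=0$ if layer $2j$ does not exist. Every hidden layer belongs to a pair with $E_j>0$, and each layer of such a pair has at most $E_j$ neurons.

Consider an interval on which all neurons up to layer $2j-2$ are affine. Each neuron of layer $2j-1$ has at most one breakpoint there. Thus a neuron of layer $2j$ with $e$ incoming edges has a pre-activation with at most $e+1$ pieces, and its activation adds at most $e+1$ breakpoints. The two layers together create at most $3E_j$ breakpoints in the interval. Consequently $F$ has at most $\prod_{j=1}^k(1+3E_j)\le(1+3W/k)^k$ pieces, by the AM--GM inequality.
\end{proof}

For Lemma~\ref{lem:growth} we use the following theorem of Basu, Pollack and Roy \cite{BPR}. Given $s\ge1$ polynomials of degree at most $b\ge1$ on $\reals^p$, partition $\reals^p$ according to their signs in $\{-,0,+\}$. Then the total number of connected components of all the parts is at most
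\begin{equation}\label{eq:bpr}
\sum_{j=0}^p\binom sj4^j\,b(2b-1)^{p-1}\le(10sb)^p .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Fix an architecture with $p$ free parameters, and write $F_\theta$ for the function it computes at $\theta\in\reals^p$. We show that it realizes at most
\begin{equation}\label{eq:patterns}
(2m+1)^p(10p^3)^{pL}
\end{equation}
patterns. The lemma then follows from $p\le2W$ by summing over the architectures.

\emph{Perturbing the thresholds.} Choose one parameter vector for each realized pattern. There is $\eta>0$ such that, for these finitely many vectors, $F_\theta(x_i)>t_i$ implies $F_\theta(x_i)\ge t_i+2\eta$. Choose $t_i^-\in(t_i,t_i+\eta)$ and $t_i^+\in(t_i+\eta,t_i+2\eta)$ so that no $\theta\in\reals^p$ satisfies more than $p$ of the $2m$ equations $F_\theta(x_i)=t_i^\pm$. Almost every choice has this property, because the image of a locally Lipschitz map from $\reals^p$ to $\reals^{p+1}$ has measure zero. For a realized pattern $\pi\in\{0,1\}^m$ let
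\[
K_\pi=\{\theta:\ F_\theta(x_i)\ge t_i^+\text{ whenever }\pi_i=1,\quad F_\theta(x_i)\le t_i^-\text{ whenever }\pi_i=0\}.
\]
These sets are closed, non-empty and pairwise disjoint.

\emph{Reducing to $p$ inputs.} Take $\theta\in K_\pi$ at which as many of the defining inequalities as possible are equalities. Let $I$ be the set of these equations, so $|I|\le p$. Let $Z_I\subseteq\reals^p$ be its solution set, and let $Z$ be the connected component of $\theta$ in $Z_I$. By maximality, all the other inequalities are strict at every point of $Z\cap K_\pi$. Hence $Z\cap K_\pi$ is both open and closed in $Z$, and so $Z\subseteq K_\pi$. It follows that the pair $(I,Z)$ determines $\pi$. There are at most $(2m+1)^p$ choices of $I$.

\emph{Counting components.} It remains to show that each $Z_I$ has at most $(10p^3)^{pL}$ components. This is clear if $I$ is empty. Otherwise, partition $\reals^p$ according to the signs of all hidden pre-activations at the at most $p$ inputs that occur in $I$. The architecture has at most $p$ non-input neurons, and hence at most $p$ layers. Once the signs in earlier layers are fixed, the pre-activations of the next layer at these inputs are at most $p^2$ fixed polynomials in $\theta$, of degree at most $p$. Applying \eqref{eq:bpr} to each hidden layer shows that there are at most $(10p^3)^{p(L-1)}$ parts.

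The intersection of one part with $Z_I$ is defined by a single sign condition on at most $p^2$ polynomials of degree at most $p$. By \eqref{eq:bpr}, it has at most $(10p^3)^p$ components. Thus $Z_I$ is a union of at most $(10p^3)^{pL}$ connected sets, which proves \eqref{eq:patterns}.
\end{proof}

\end{document}
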